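# The price of singular dynamics in consistent distributed Kalman filtering

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much the consistent distributed Kalman filter of He, Xue and Fang can lose when the system matrices are singular. The system is time-varying, has dimension $n$ and bounded parameters, and is globally observable with horizon $\bar N$ by a strongly connected network of $N$ sensors. Their boundedness theorem requires recurring windows of $N+\bar N$ well-conditioned system matrices. Firstly, we show that on every network of radius $r\ge2$, the shortest window that guarantees a bound independent of $n$ has length exactly $\bar N+r-1$. With one matrix fewer, the true error can grow as a power of $n$ for all deterministic fusion weights. Then the windows are dropped. Fix a norm bound $\rho>1$ on the dynamics, an observability constant at most $1/4$ and a lower bound on the nominal weights. For $n\ge2$ and large $N$, the logarithm of the worst-case error has order
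$$N\log(1+n)+N\bar N\log(1+n/N),$$
against $O(N+\bar N)$ for uniformly nonsingular dynamics. The lower bound holds on the directed ring for all deterministic weights. The upper bound holds on every network, for constant weights and for the adaptive weights of He, Xue and Fang. Finally, on the ring the first term persists when covariance intersection is replaced by optimal fusion with exact cross-covariances.

## 1. Introduction

In a large sensor network, forwarding every measurement to every sensor is expensive. A common alternative lets each sensor run a Kalman filter and fuse its neighbors' estimates once per sample. The correlations between these estimates are unknown, so the fusion is usually done by covariance intersection (CI) [2]. Such filters work under global observability, even if no single sensor observes the state.

The standard analysis transports information through $A_k^{-1}$. In [3], boundedness is proved for time-invariant systems with a nonsingular system matrix. In [4], the covariance recursion is shown to converge under the same restriction. In [5], time-varying systems and graphs are treated, with $A_kA_k^T$ uniformly bounded below. Detectability conditions are studied in [6].

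He, Xue and Fang [1] allow singular matrices in their consistent distributed Kalman filter (CDKF), provided that windows of $L\ge N+\bar N$ well-conditioned matrices recur with bounded gaps. Their argument uses only operator norms, so the resulting bound does not depend on the state dimension. They also lower the covariance bound by adaptive CI weights, and compare the CDKF with a networked Kalman filter that tracks all cross-covariances.

We ask how far the windows can be shortened, what their removal costs, and whether better weights or exact cross-covariances avoid that cost. We know of no earlier lower bound on these questions. The contributions are the following.

1. On every network of radius $r_{\mathcal G}\ge2$, the exact window length for a dimension-free bound is $\bar N+r_{\mathcal G}-1$ (Theorem 1). On the directed ring, the length $N+\bar N$ of [1] can thus be reduced by two and no further.
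2. Without windows, we find the order of the logarithm of the worst-case error, for fixed normalization constants, $n\ge2$ and large $N$ (Theorems 2 and 4). For $n=N=\bar N$ the error is $e^{\Theta(N^2)}$, whereas uniformly nonsingular dynamics give $e^{O(N)}$. The lower bounds concern the true error and hold for all deterministic CI weights.
3. On a large ring, the networked Kalman filter with optimal fusion matrices can have error $n^{\Omega(N+\bar N)}$ (Theorem 3). This part of the loss is therefore not caused by the conservatism of CI.

The constructions borrow additive masking from secret sharing [7]. The sensors measure shares of the state, and the dynamics erase the masks before the shares meet. The sufficiency half of Theorem 1 is the argument of [1], [3] with a sharper count of hops. Following a filter along a walk in the network is also used in [8]. Theorem 4 uses the classical diminishing-returns property of $\log\det$, in the spirit of greedy covering [9].

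Sections 2 and 3 fix the notation and the problem. Section 4 contains the results, Section 5 evaluates them on a four-sensor network, and Section 6 concludes. The remaining proofs are in the appendices.

## 2. Preliminaries and Notations

The network $\mathcal G$ is a strongly connected directed graph on $\mathcal V=\{1,\dots,N\}$. Node $i$ receives from the set $\mathcal N_i$, which contains $i$. The nominal weights satisfy $\sum_{j\in\mathcal N_i}a_{i,j}=1$ and $a_{i,j}\ge a>0$ for $j\in\mathcal N_i$. Hence $|\mathcal N_i|\le1/a$.

Let $\mathcal N_i^r$ be the set of nodes that reach $i$ in at most $r$ hops. The *radius* $r_{\mathcal G}$ is the least $r\ge1$ such that $\mathcal N_i^r=\mathcal V$ for some $i$. A set of nodes is *$r$-separated* if no $\mathcal N_i^r$ contains two of them. The directed ring, with $\mathcal N_i=\{i-1,i\}$ modulo $N$, has radius $N-1$ and contains two nodes that are $(\lfloor N/2\rfloor-1)$-separated.

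We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm and $\lambda_q$ for the $q$th largest eigenvalue. Symmetric matrices are compared in the positive semidefinite order. The $c$th coordinate of $x$ is $x[c]$, and $[s:k]=\{s,\dots,k\}$. Logarithms without a base are natural, and $\log^+t=\log\max\{1,t\}$.

**Lemma 1.** *For every $r\ge1$ there is an $r$-separated set of at least $a^{2r}N$ nodes.*

*Proof.* Join two nodes if some $\mathcal N_i^r$ contains both. Since $|\mathcal N_i^r|\le a^{-r}$, this graph has average degree $\bar d\le a^{-r}(a^{-r}-1)$. By Turán's theorem it has an independent set of size at least $N/(1+\bar d)\ge a^{2r}N$. **Q.E.D.**

The next standard identity follows by completing the square. It holds for singular $A$ as well.

**Lemma 2.** *For $P,Q>0$,*
$$x^T(APA^T+Q)^{-1}x=\min_u\big\{u^TP^{-1}u+(x-Au)^TQ^{-1}(x-Au)\big\}.$$

## 3. Problem Formulation and Filtering Algorithms

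The system is
$$x_{k+1}=A_kx_k+\omega_k,\qquad y_{k,i}=H_{k,i}x_k+v_{k,i},\qquad x_k\in\mathbb R^n.$$
The vectors $x_0,\omega_k,v_{k,i}$ are independent, zero-mean and Gaussian, with covariances $P_0,Q_k,R_{k,i}>0$. Put $\Phi_{t,k}=A_{t-1}\cdots A_k$, $\Phi_{k,k}=I$, and
$$S_{k,i}=H_{k,i}^TR_{k,i}^{-1}H_{k,i},\qquad G_{k,i}=\sum_{t=k}^{k+\bar N}\Phi_{t,k}^TS_{t,i}\Phi_{t,k},$$
where $\bar N\ge0$ is an integer.

**Assumption 1.** $P_0\le I$, $Q_k\le I$ and $S_{k,i}\le I$ for all $k,i$.

**Assumption 2.** $\|A_k\|\le\rho$ for all $k$, where $\rho>1$.

**Assumption 3** (global observability). $\sum_iG_{k,i}\ge\alpha I$ for all $k$, where $0<\alpha\le1$.

**Assumption 4** (windows of length $L$). There are moments $1\le k_1<k_2<\cdots$ with $k_1\le g$ and $k_{l+1}-k_l\le g$ such that $A_kA_k^T\ge\sigma^2I$ for $k\in[k_l:k_l+L-1]$, where $0<\sigma\le1$.

**Remark 1.** Assumption 4 is Assumption 5 of [1] with $L$ left free. It is used only in Theorem 1. All our examples have $P_0=Q_k=I$ and $R_{k,i}=I$, and they satisfy the other assumptions of [1].

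The CDKF starts from $\hat x_{0,i}=0$, $P_{0,i}=I$ and runs as follows for $k\ge1$.

| Step | Estimate | Parameter matrix |
|---|---|---|
| Prediction | $\bar x_{k,i}=A_{k-1}\hat x_{k-1,i}$ | $\bar P_{k,i}=A_{k-1}P_{k-1,i}A_{k-1}^T+Q_{k-1}$ |
| Update | $\tilde x_{k,i}=\tilde P_{k,i}(\bar P_{k,i}^{-1}\bar x_{k,i}+H_{k,i}^TR_{k,i}^{-1}y_{k,i})$ | $\tilde P_{k,i}^{-1}=\bar P_{k,i}^{-1}+S_{k,i}$ |
| Fusion | $\hat x_{k,i}=P_{k,i}\sum_{j\in\mathcal N_i}w_{k,i,j}\tilde P_{k,j}^{-1}\tilde x_{k,j}$ | $P_{k,i}^{-1}=\sum_{j\in\mathcal N_i}w_{k,i,j}\tilde P_{k,j}^{-1}$ |

The weights are nonnegative and sum to one over $j$. They are deterministic: they may depend on the whole model, including its future, but not on measured values. We call them *safeguarded* if
$$\sum_{j\in\mathcal N_i}(w_{k,i,j}-a_{i,j})\tilde P_{k,j}^{-1}\ge0.$$
This covers the constant weights $a_{i,j}$ and the adaptive weights of [1]. Put
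$$\tau=\bar N+1,\qquad\gamma=6\rho^2/a,\qquad\Gamma=\gamma^\tau.$$
Safeguarded weights satisfy
$$P_{k,i}^{-1}\ge a\sum_{j\in\mathcal N_i}(\bar P_{k,j}^{-1}+S_{k,j}),\tag{1}$$
and so, under Assumptions 1 and 2,
$$\max\{1,\|P_{k+1,i}\|\}\le\gamma\max\{1,\|P_{k,j}\|\},\qquad j\in\mathcal N_i.\tag{2}$$

Let $\bar e_{k,i},\tilde e_{k,i},e_{k,i}$ be the three estimates minus $x_k$. We measure the true error of a filter by
$$\mathcal E=\sup_{k,i}\big\|E\{e_{k,i}e_{k,i}^T\}\big\|.$$
Because this is a spectral norm, it does not grow merely by adding coordinates. The CDKF is consistent for all weights [1, Theorem 2], that is,
$$E\{e_{k,i}e_{k,i}^T\}\le P_{k,i}.\tag{3}$$

The networked Kalman filter (NKF) of [1, Table I] has the same three steps but uses true covariances. We give it the fusion matrices that minimize the current mean square error subject to summing to $I$. Its errors obey
$$\tilde e_{k,i}=\bar e_{k,i}-E\{\bar e_{k,i}\mid H_{k,i}\bar e_{k,i}-v_{k,i}\},\qquad e_{k,i}=\tilde e_{k,i}-E\{\tilde e_{k,i}\mid\tilde e_{k,j}-\tilde e_{k,i},\ j\in\mathcal N_i\}.\tag{4}$$
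Each step in (4) gives a covariance no larger than the CDKF's gain or fusion matrices would give on the same inputs. By induction, the NKF errors also satisfy (3).

## 4. Performance Analysis

### 4.1 Masking Schemes and the True Error

All lower bounds come from one construction.

**Definition 1.** Let $h,r\ge1$. A *masking scheme* with parameters $(h,r,\kappa,\alpha)$ consists of coordinate subspaces $\mathbb R^n\supseteq U_0\supseteq\dots\supseteq U_h$, where $U_h$ is the first coordinate axis, and matrices $C_{p,j}$ with $\|C_{p,j}\|\le1$ for $p\in[1:h]$, $j\in\mathcal V$. Let $\Pi_p$ be the orthogonal projection onto $U_p$. For every $p\in[1:h]$ we require:

- **(M1)** $\sum_jC_{p,j}^TC_{p,j}\ge\alpha I$.
- **(M2)** For every node $i$ and $x\in U_p$ there is $u\in U_{p-1}$ with $\Pi_pu=x$, $|u|^2\le\kappa|x|^2$, and $C_{p,j}u=0$ for all $j\in\mathcal N_i^r$.

Put $\ell=\bar N+r$ and $V_p=(\rho^{2\ell}/\kappa)^p$, and suppose $\kappa\le\rho^{2\ell}$. The *associated system* has identity covariances and period $k_*=h\ell+1$.

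- *Round $p$* consists of the moments $[(p-1)\ell+1:p\ell]$. In it $A_k=\rho I$, except that $A_{p\ell}=\rho\Pi_p$.
- In the first $\bar N$ moments of round $p$, $H_{k,j}=0$. In the last $r$ moments, $H_{k,j}=C_{p,j}$.
- Fix a node $i_*$ and a node $j_*\notin\mathcal N_{i_*}$, which exists by (M1) and (M2). Set $H_{k_*,j_*}=I$, $H_{k_*,j}=V_h^{-1/2}\Pi_h$ for $j\ne j_*$, and $A_{k_*}=0$.

By periodicity, $A_0=0$.

**Lemma 3.** *The associated system satisfies Assumptions 1–3. It satisfies Assumption 4 with $L=\ell-1$, $\sigma=1$ and $g=\ell+1$. For all weights, the CDKF has*
$$E\{e_{k,i_*}[1]^2\}\ge aV_h/4,\qquad k=k_*,2k_*,\dots$$

*Proof.* If $k$ lies in a round, then $[k:k+\bar N]$ contains one of the last $r$ moments $t$ of that round, and $\Phi_{t,k}=\rho^{t-k}I$. So (M1) gives Assumption 3 at $k$. At $k_*$ it follows from $H_{k_*,j_*}=I$. The other assumptions are immediate. Since $A_{k_*}=0$, it suffices to treat the first period.

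**Step 1.** We show by induction on $p$ that
$$x^T\bar P_{p\ell+1,i}^{-1}x\le|x|^2/V_p\qquad(x\in U_p,\ i\in\mathcal V).\tag{5}$$
For $p=0$ this holds because $\bar P_{1,i}=I$. For $p\ge1$, fix $i$ and $x$ and take $u$ from (M2). Lemma 2 and the fusion rule give
$$(A_ku)^T\bar P_{k+1,j}^{-1}(A_ku)\le u^TP_{k,j}^{-1}u\le\max_{j'\in\mathcal N_j}u^T(\bar P_{k,j'}^{-1}+S_{k,j'})u.$$
Apply this backwards through round $p$, starting from $k=p\ell$ and $j=i$. At moment $p\ell-t$ only nodes $j'\in\mathcal N_i^{t+1}$ occur. For them $S_{p\ell-t,j'}u=0$, by (M2) if $t<r$ and because nothing is measured if $t\ge r$. Each of the $\ell$ steps contributes a factor $\rho^{-2}$, so
$$x^T\bar P_{p\ell+1,i}^{-1}x\le\rho^{-2\ell}|u|^2/V_{p-1}\le|x|^2/V_p.$$

**Step 2.** Since $A_{k_*-1}=\rho\Pi_h$, each $\bar P_{k_*,j}$ is diagonal. By (5) its first entry is at least $V_h$. For $j\in\mathcal N_{i_*}$, the matrix $\tilde P_{k_*,j}^{-1}$ is therefore diagonal with first entry at most $2/V_h$. So $P_{k_*,i_*}$ is diagonal with first entry at least $V_h/2$. Now
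$$e_{k_*,i_*}=P_{k_*,i_*}\sum_{j\in\mathcal N_{i_*}}w_{k_*,i_*,j}\big(\bar P_{k_*,j}^{-1}\bar e_{k_*,j}+V_h^{-1/2}\Pi_hv_{k_*,j}\big).$$
The noises $v_{k_*,j}$ are independent of each other and of the prediction errors. The first coordinate thus has variance at least $(V_h/4)\sum_jw_{k_*,i_*,j}^2\ge aV_h/4$. **Q.E.D.**

### 4.2 The Shortest Nonsingular Window

The next lemma follows the filter backwards along a walk.

**Lemma 4.** *Suppose Assumption 1 holds and the weights are safeguarded. Let $0\le s\le k$, and let $i_s,\dots,i_k$ satisfy $i_{t-1}\in\mathcal N_{i_t}$. For every $x$ there are vectors $u_s,\dots,u_k=x$ with*
$$x^TP_{k,i_k}^{-1}x\ge a^{k-s}\Big[u_s^TP_{s,i_s}^{-1}u_s+\sum_{t=s+1}^k\big(u_t^TS_{t,i_{t-1}}u_t+|u_t-A_{t-1}u_{t-1}|^2\big)\Big].$$

*Proof.* By (1), $P_{t,i_t}^{-1}\ge a(\bar P_{t,i_{t-1}}^{-1}+S_{t,i_{t-1}})$. Given $u_t$, let $u_{t-1}$ be the minimizer in Lemma 2 for $u_t^T\bar P_{t,i_{t-1}}^{-1}u_t$. Use $Q_{t-1}^{-1}\ge I$ and iterate. **Q.E.D.**

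**Theorem 1.** *Fix the network, $\bar N\ge0$ and $\rho>1$.*

*(i) Suppose Assumptions 1–4 hold with $L\ge\bar N+r_{\mathcal G}-1$ and the weights are safeguarded. Then*
$$P_{k,i}\le e^{C(N+\bar N+g)}I\quad\text{for all }k,i,$$
*where $C$ depends only on $a,\rho,\alpha,\sigma$.*

*(ii) Suppose $r_{\mathcal G}\ge2$. Put $L=\bar N+r_{\mathcal G}-2$, $\sigma=1$, $g=L+2$ and $\alpha=\min\{1,\rho-1\}/(2N)$. For every $n\ge N$ there is a periodic system satisfying Assumptions 1–4 on which the CDKF, for all weights, has*
$$\mathcal E\ge\frac a4\,\rho^{(2L+1)\lfloor\log_Nn\rfloor}.$$

*Proof.* (i) We may take $L=\bar N+r_{\mathcal G}-1$. Let $i$ satisfy $\mathcal N_i^{r_{\mathcal G}}=\mathcal V$, and let $s=k_l$, $k=s+L$. Fix $x$ and put
$$u=\Phi_{k,s}^{-1}x,\qquad\epsilon=a^{-L-1}x^TP_{k,i}^{-1}x.$$
For each node $j$ there is a walk with $i_t=j$ for $t\in[s-1:s+\bar N-1]$ and $i_k=i$, since $r_{\mathcal G}$ hops remain. Lemma 4 on this walk gives vectors with $u_k=x$ and
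$$\sum_{t=s}^{s+\bar N}u_t^TS_{t,j}u_t+\sum_{t=s+1}^k|u_t-A_{t-1}u_{t-1}|^2\le\epsilon.$$
Solving backwards from $u_k=x$ yields $|u_t-\Phi_{t,s}u|^2\le L\sigma^{-2L}\epsilon$ for $t\in[s:k]$. Hence $u^TG_{s,j}u\le2(1+\tau L\sigma^{-2L})\epsilon$. Sum over $j$ and use $|x|\le\rho^L|u|$ to get
$$P_{k,i}\le M_0I,\qquad M_0=\frac{2N(1+\tau L\sigma^{-2L})\rho^{2L}}{\alpha a^{L+1}}.$$
Every moment is either at most $N+L+g$, or lies between $N$ and $N+g$ steps after some $k_l+L$. By (2), all parameter matrices are at most $\gamma^{N+L+g}M_0I$. Since $L\le N+\bar N$, this proves (i).

(ii) Let $r=r_{\mathcal G}-1$, $h=\lfloor\log_Nn\rfloor$ and $\varepsilon^2=\min\{1,\rho-1\}$. Let $U_p$ be spanned by the first $N^{h-p}$ coordinates. In round $p$ write a vector as $(x,z_2,\dots,z_N,x')$, where the first $N$ blocks have dimension $N^{h-p}$. Every sensor measures $x'$. In addition,
$$\text{sensor 1 measures }y_1=(\varepsilon x+z_2+\dots+z_N)/\sqrt N,\qquad\text{sensor }j\ge2\text{ measures }y_j=z_j.$$
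These maps $C_{p,j}$ have norm at most one. Since $\varepsilon x=\sqrt Ny_1-\sum_{j\ge2}y_j$, the Cauchy–Schwarz inequality gives
$$|x|^2+\sum_{j\ge2}|z_j|^2\le2N\varepsilon^{-2}\sum_j|y_j|^2.$$
This is (M1).

Each $\mathcal N_i^r$ misses some node $j$. If $j=1$, extend $x$ by zeros. Otherwise take $z_j=-\varepsilon x$ and set the other added blocks to zero. This gives (M2) with $\kappa=1+\varepsilon^2\le\rho$. Apply Lemma 3 with $\ell=L+1$. **Q.E.D.**

**Remark 2.** In (ii), no constant in the assumptions depends on $n$, and inside the windows $A_k=\rho I$. The growth is produced by the projections between the windows.

### 4.3 Lower Bounds without Windows

Theorem 1(ii) spends most coordinates on masks in each round. With shorter windows, many sensors can share one small mask, and the construction lasts much longer.

**Lemma 5.** *Suppose $2d$ nodes are $r$-separated, where $d,r\ge1$, and let $2\le m_0\le n$. There is a masking scheme with $\dim U_0=m_0$, $\kappa=2$, $\alpha=1/4$ and*
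$$h\ge d\log\frac{m_0+d}{1+d}.$$
*For $d=1$ it has $h=\lfloor\log_2m_0\rfloor$.*

*Proof.* Define $m_p=m_{p-1}-\lceil m_{p-1}/(d+1)\rceil$ as long as $m_{p-1}\ge2$. The sequence decreases strictly and ends at $m_h=1$. Since $m_p+d\ge(m_{p-1}+d)/(1+1/d)$, the bound on $h$ follows. For $d=1$ we have $m_p=\lfloor m_{p-1}/2\rfloor$.

Let $U_p$ be spanned by the first $m_p$ coordinates. In round $p$ write a vector as $(x,z,x')$, with $\dim x=m_p$ and $\dim z=m_{p-1}-m_p$. Since $\dim x\le d\dim z$, we can split $x$ into blocks $x_1,\dots,x_d$ and pad each with zeros to the dimension of $z$.

Call the separated nodes $j_1,j_1',\dots,j_d,j_d'$. Each of them measures $x'$. In addition,
$$j_q\text{ measures }y_q=(x_q+z)/\sqrt2,\qquad j_q'\text{ measures }y_q'=z.$$
The other sensors measure nothing. All norms are at most one. From $|x_q|^2\le3(|y_q|^2+|y_q'|^2)$ and $z=y_1'$ we get (M1) with $\alpha=1/4$.

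For (M2), recall that $\mathcal N_i^r$ contains at most one separated node. If that node is $j_q$, take $u=(x,-x_q,0)$. In all other cases take $u=(x,0,0)$. **Q.E.D.**

Define
$$\mathcal D=N\log(1+n)+N\bar N\log(1+n/N).$$

**Theorem 2.** *There are $c>0$ and $N_0$, depending only on $\rho>1$ and $a$, such that the following holds for $N\ge N_0$, $n\ge2$, $\bar N\ge0$ and $\alpha\le1/4$.*

*(i) On every network there is a periodic system satisfying Assumptions 1–3 on which the CDKF, for all weights, has*
$$\log\mathcal E\ge cN(\bar N+1)\log(1+n/N).$$

*(ii) On the directed ring there is such a system with $\log\mathcal E\ge c\mathcal D$ for all weights.*

*Proof.* Let $r_0$ be the least integer with $\rho^{r_0}\ge8/a$. For $r\ge r_0$, Lemmas 3 and 5 with $m_0=n$ give
$$\mathcal E\ge\frac a4\Big(\frac{\rho^{2(\bar N+r)}}2\Big)^h\ge\rho^{(\bar N+r)h}.\tag{6}$$

(i) Take $r=r_0$ and $d=\lfloor a^{2r_0}N/2\rfloor$, as Lemma 1 permits. For $N\ge2a^{-2r_0}$ we have $d\ge a^{2r_0}N/4$. Also
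$$h\ge d\log\Big(1+\frac n{2N}\Big)\ge\frac d2\log(1+n/N).$$
Insert these bounds in (6).

(ii) Take $d=1$ and $r=\lfloor N/2\rfloor-1$. For large $N$, $r\ge\max\{r_0,N/4\}$. Since $\lfloor\log_2n\rfloor\ge\frac12\log(1+n)$, (6) gives
$$\log\mathcal E\ge\tfrac18N\log(1+n)\log\rho.$$
Choose this system or the one from (i), whichever has the larger lower bound, and decrease $c$. **Q.E.D.**

**Remark 3.** Time-invariant examples follow by the usual cyclic lifting, at the cost of raising the dimension to $nk_*$. Take $k_*$ blocks, let $A_t$ map block $t$ to block $t+1$ modulo $k_*$, and let sensor $j$ measure block $t$ through $H_{t,j}$. Assumptions 1–3 are inherited and all parameter matrices stay block diagonal. The block $t\equiv k$ runs the CDKF of the periodic system, so the error bound of Lemma 3 applies to it.

The scheme with $d=1$ also defeats the filter that knows all cross-covariances.

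**Theorem 3.** *Suppose two nodes are $r$-separated, $r\ge1$, $n\ge2$ and $\rho^{2(\bar N+r)}\ge2$. There is a periodic system satisfying Assumptions 1–3 with $\alpha=1/4$ on which the NKF has*
$$E\{e_{k,i}[1]^2\}\ge\rho^{-2}\big(\rho^{2(\bar N+r)}/2\big)^{\lfloor\log_2n\rfloor}$$
*at every node, once in every period. In particular, for fixed $\rho>1$ and large $N$, the NKF on the directed ring can have $\log\mathcal E=\Omega((N+\bar N)\log n)$.*

*Proof.* See Appendix A.

### 4.4 A Matching Upper Bound

Throughout this subsection, Assumptions 1–3 hold and the weights are safeguarded.

**Theorem 4.** *Under Assumptions 1–3, on every network, the CDKF with safeguarded weights satisfies*
$$P_{k,i}\le(\gamma^4/\alpha)^{342\mathcal D}I\quad\text{for all }k,i.$$

The proof tracks the logarithmic volume of a covariance above a level $\theta$,
$$f_\theta(P)=\sum_{q=1}^n\log^+\frac{\lambda_q(P)}\theta.$$
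This function is nondecreasing in $P$ and nonincreasing in $\theta$, and $\|P\|\le\theta e^{f_\theta(P)}$. For $b\ge0$,
$$P'\le BPB^T+bI\ \text{ and }\ \theta'\ge\|B\|^2\theta+b\quad\Longrightarrow\quad f_{\theta'}(P')\le f_\theta(P).\tag{7}$$
Indeed, $\lambda_q(P')\le\|B\|^2\lambda_q(P)+b\le\theta'\max\{1,\lambda_q(P)/\theta\}$.

We need three lemmas, proved in Appendices B–D. The first moves a sensor's own measurements to the start of an observability interval.

**Lemma 6.** *For $s\ge1$ and $\Phi=\Phi_{s+\tau,s}$,*
$$\bar P_{s+\tau,i}\le\Gamma\big(\Phi(P_{s,i}^{-1}+G_{s,i})^{-1}\Phi^T+I\big).$$

The second says that one exchange removes from the whole network at least the volume that node 1 has above a higher level.

**Lemma 7.** *Let $B_i>0$ and $0\le J_i\le I$ with $\sum_iJ_i\ge\delta I>0$. Put $B_i^+=(J_i+\sum_{j\in\mathcal N_i}B_j^{-1})^{-1}$. Then*
$$\sum_if_1(B_i)-\sum_if_4(B_i^+)\ge f_{\gamma^N/\delta}(B_1).$$

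The third says that the dynamics can destroy the sensors' joint information only by destroying volume. It is the converse of the masking construction.

**Lemma 8.** *Let $\Sigma>0$, $\Phi=\Phi_{s+\tau,s}$ and $\Delta=f_1(\Sigma)-f_\Gamma(\Phi\Sigma\Phi^T+I)$. The matrices $J_i=(\Phi(\Sigma^{-1}+G_{s,i})^{-1}\Phi^T+I)^{-1}$ satisfy $J_i\le I$ and*
$$\sum_iJ_i\ge\frac{\alpha e^{-\Delta}}{44N\Gamma^2}I.$$

These give two ways to halve the volume at node 1. Put $\chi=\gamma^4/\alpha$, and say that *$(\theta,\varphi)$ holds at $k$* if $f_\theta(\bar P_{k,1})\le\varphi$.

**Lemma 9.** *Suppose $(\theta,\varphi)$ holds at $k_0\ge1$, with $\theta\ge1$.*

*(i) For $T=3N\tau$, the pair $(\chi^T\theta,\varphi/2)$ holds at $k_0+T$.*

*(ii) For every integer $m\ge1$ and $T=3N+(m+1)\tau$, the pair $(\chi^Te^{\varphi/m}\theta,\varphi/2)$ holds at $k_0+T$.*

*Proof.* Put $\theta_k=\gamma^{2(k-k_0)}\theta$ and $\Psi_k=\sum_if_{\theta_k}(\bar P_{k,i})$. By (1),
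$$\bar P_{k+1,i}\le a^{-1}A_k\bar P_{k,j}A_k^T+I,\qquad j\in\mathcal N_i.\tag{8}$$
By (7), $f_{\Lambda\theta_{k+1}}(\bar P_{k+1,i})\le f_{\Lambda\theta_k}(\bar P_{k,j})$ for every $\Lambda\ge1$ and $j\in\mathcal N_i$. Hence $\Psi_k$ is nonincreasing, and $\Psi_{k_0+N}\le N\varphi$ by strong connectivity. It also follows that we need only find one $k\in[k_0:k_0+T]$ with
$$f_{\Lambda\theta_k}(\bar P_{k,1})\le\varphi/2,\tag{9}$$
where $\Lambda=\gamma^{2T}/\alpha$ in (i) and $\Lambda=\gamma^{2T}e^{\varphi/m}/\alpha$ in (ii).

(i) For $s\ge k_0$, apply Lemma 7 with $B_i=\bar P_{s,i}/\theta_s$, $J_i=G_{s,i}/\Gamma$ and $\delta=\alpha/\Gamma$. Here $J_i\le I$ because $G_{s,i}\le\tau\rho^{2\tau}I$. By (1),
$$(B_i^+)^{-1}\le a^{-1}\theta_s(P_{s,i}^{-1}+G_{s,i}).$$
Lemma 6 then gives $\bar P_{s+\tau,i}\le\Gamma(a^{-1}\theta_s\Phi B_i^+\Phi^T+I)$. Since $\Gamma(4a^{-1}\rho^{2\tau}\theta_s+1)\le\theta_{s+\tau}$, (7) yields $f_{\theta_{s+\tau}}(\bar P_{s+\tau,i})\le f_4(B_i^+)$. As $\gamma^N/\delta\le\Lambda$,
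$$\Psi_s-\Psi_{s+\tau}\ge f_{\Lambda\theta_s}(\bar P_{s,1}).$$
Take $s=k_0+N+q\tau$ for $q\in[0:2N-1]$. These $2N$ decrements sum to at most $N\varphi$, so one of them gives (9).

(ii) Define $\Sigma_{k_0}=\bar P_{k_0,1}$ and $\Sigma_{k+1}=a^{-1}A_k\Sigma_kA_k^T+I$. For $s\ge k_0+N$, (8) gives $\bar P_{s,j}\le\Sigma_s$ for all $j$, and hence $P_{s,i}\le\Sigma_s$ for all $i$. By (7), $\psi_k=f_{\theta_k}(\Sigma_k)$ is nonincreasing and lies in $[0,\varphi]$.

The interval $[k_0+N+\tau:k_0+T-1]$ has $2N+m\tau$ moments. Call such a moment *good* if $\psi_{k-\tau}-\psi_k\le\varphi/m$. Each residue class modulo $\tau$ has at most $m$ moments that are not good. So at least $2N$ moments are good.

Let $k$ be good, and put $s=k-\tau$, $\Phi=\Phi_{k,s}$ and $\Sigma=\Sigma_s/\theta_s$. Then
$$\Sigma_k\le a^{-\tau}(\Phi\Sigma_s\Phi^T+\tau\rho^{2\tau}I)\le\Gamma\theta_s(\Phi\Sigma\Phi^T+I).$$
Since $\theta_k=\Gamma^2\theta_s$, we get $\psi_k\le f_\Gamma(\Phi\Sigma\Phi^T+I)$. In Lemma 8, therefore, $\Delta\le\psi_s-\psi_k\le\varphi/m$.

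Apply Lemma 7 with the matrices $J_i$ of Lemma 8, with $B_i=\bar P_{k,i}/\theta_k$, and with $\delta=\alpha e^{-\varphi/m}/(44N\Gamma^2)$. Lemma 6 and $P_{s,i}\le\theta_s\Sigma$ give $\bar P_{k,i}\le\Gamma\theta_sJ_i^{-1}$, so $J_i\le B_i^{-1}$. By (1), $(B_i^+)^{-1}\le2a^{-1}\theta_kP_{k,i}^{-1}$, and so
$$\bar P_{k+1,i}\le2a^{-1}\theta_kA_kB_i^+A_k^T+I.$$
Now (7) gives $f_{\theta_{k+1}}(\bar P_{k+1,i})\le f_4(B_i^+)$. Since $44N\le\gamma^{3N}$, we have $\gamma^N/\delta\le\Lambda$. Thus
$$\Psi_k-\Psi_{k+1}\ge f_{\Lambda\theta_k}(\bar P_{k,1})$$
at every good moment. These decrements sum to at most $N\varphi$, so one of them gives (9). **Q.E.D.**

*Proof of Theorem 4.*

**Step 1: a contraction.** Fix $k_0\ge1$ and put $\mu=\log^+\|\bar P_{k_0,1}\|$ and $\nu=\min\{n,N\}$. The pair $(1,n\mu)$ holds at $k_0$. After $\lceil\log_2(n/\nu)\rceil$ applications of Lemma 9(i), the second entry is at most $\nu\mu$.

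Put $q_*=\lceil\log_2(4\nu)\rceil$. For $q=0,\dots,q_*-1$, apply Lemma 9(ii) with
$$\varphi_q=2^{-q}\nu\mu,\qquad m_q=\lceil16\nu2^{-q/2}\rceil.$$
At the end the second entry is at most $\mu/4$, and $\sum_q\varphi_q/m_q\le\frac\mu{16}\sum_q2^{-q/2}\le\mu/4$. The total elapsed time $T_*$ depends only on $n,N,\bar N$, and
$$\log^+\|\bar P_{k_0+T_*,1}\|\le T_*\log\chi+\mu/2.\tag{10}$$

**Step 2: the elapsed time.** Since $\sum_qm_q\le55\nu+q_*$ and $q_*\le3\nu$,
$$T_*\le3N\tau\lceil\log_2(n/\nu)\rceil+3Nq_*+61\tau\nu.$$
We have $\lceil\log_2(n/\nu)\rceil\le2\log_2(1+n/N)$, $\nu\le N\log_2(1+n/N)$ and $q_*\le4\log_2(1+n)$. Hence
$$T_*\le67N\tau\log_2(1+n/N)+12N\log_2(1+n)\le114\mathcal D.$$

**Step 3: all nodes and moments.** As $\|\bar P_{1,1}\|\le\chi$, iterating (10) gives $\|\bar P_{k,1}\|\le\chi^{2T_*}$ whenever $k\equiv1\pmod{T_*}$. By (1), $\|P_{k,1}\|\le\gamma\chi^{2T_*}$ at these moments. Every moment is either at most $N$, or lies between $N$ and $N+T_*$ steps after one of them. By (2) and $T_*\ge N+1$,
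$$\|P_{k,i}\|\le\gamma^{1+N+T_*}\chi^{2T_*}\le\chi^{3T_*}.$$
**Q.E.D.**

**Remark 4.** Fix $\rho>1$, $a$ and $\alpha\le1/4$, and let $N\ge N_0$, $n\ge2$. By (3) and Theorems 2 and 4, the worst case of $\log\mathcal E$ on the ring is $\Theta(\mathcal D)$ for safeguarded weights, and no design of the weights improves this order. If $n\ge N^2$, then $\log(1+n/N)\ge\frac12\log(1+n)$, and the order is $N(\bar N+1)\log n$ on *every* network. For bounded $\bar N$, Theorems 3 and 4 show that the NKF on a large ring has the same worst-case order $N\log n$ as the CDKF.

**Remark 5.** The communication delay alone does not force this loss. The centralized Kalman filter satisfies (1) as a one-node network with $a=1$ and information $N^{-1}\sum_iS_{k,i}$. By Lemma 6, after the first $\tau$ moments its prediction covariance is at most $(6\rho^2)^\tau(N\rho^{2\tau}/\alpha+1)I$. Sensors that relay raw measurements need at most $N$ further prediction steps. They attain error $e^{O(N+\bar N)}$ for every $n$, with no nonsingularity assumption.

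## 5. An Example with Four Sensors

Consider the four-node directed ring with weights $1/2$ from the first simulation in [1]. The figures below are evaluations of the proved bounds, not simulation results.

The radius is $3$. The condition of [1] asks for windows of length $\bar N+4$. By Theorem 1, length $\bar N+2$ gives a dimension-free bound and length $\bar N+1$ does not.

Sensors 1 and 3 are $1$-separated. Take $\bar N=0$, $\rho=4$ and $n=2^h$, and use Lemma 5 with $d=1$. In each round the active coordinates are split into halves $x$ and $z$. Sensor 1 measures $(x+z)/\sqrt2$ and sensor 3 measures $z$. The dynamics then multiply $x$ by $4$ and erase $z$. Here $V_h=8^h=n^3$.

The measurements of any single moment determine the whole state with error covariance at most $4I$. If relayed, they reach every node two moments later. Two prediction steps give covariance at most $(4\cdot16^2+16+1)I$.

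| Filter | True error $\mathcal E$ |
|---|---|
| Relaying raw measurements | at most $1041$ |
| CDKF, any weights (Lemma 3) | at least $n^3/8$ |
| NKF with optimal fusion (Theorem 3) | at least $n^3/16$ |

## 6. Conclusion

The nonsingular windows of [1] are needed for a dimension-free bound on every network of radius at least two, and their exact length is $\bar N+r_{\mathcal G}-1$. Without them, in the parameter range of Remark 4, the worst-case error exponent rises from $O(N+\bar N)$ to $\Theta(N\log(1+n)+N\bar N\log(1+n/N))$. No choice of CI weights reduces this order. On the ring, optimal fusion with exact cross-covariances still incurs the first term. The constants in the exponent have not been optimized.

## Appendix A. Proof of Theorem 3

Use the system associated with Lemma 5 for $d=1$, $h=\lfloor\log_2n\rfloor$ and $m_p=2^{h-p}$. It suffices to treat the first period.

We claim that at $k=p\ell+1$ there are linear functions $\xi_1,\dots,\xi_n$ of the past noises, with $\xi_c=0$ for $c>m_p$, such that:

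- **(a)** the $n$ vectors $(\xi_c,\bar e_{k,1}[c],\dots,\bar e_{k,N}[c])$ are independent;
- **(b)** $E\{\bar e_{k,i}[c]\xi_c\}=E\{\xi_c^2\}=V_p$ for all $i$ and all $c\le m_p$.

For $p=0$ we have $\bar e_{1,i}=-\omega_0$, and we take $\xi_c=-\omega_0[c]$ for $c\le m_0$.

Assume the claim for $p-1$. In round $p$, the measurements couple a coordinate $c\le m_p$ only with its mask $c'=c+m_p$. The conditional expectations in (4) split over independent groups of variables. So the different pairs and the remaining coordinates stay independent during the round, and each pair runs a two-dimensional NKF.

Fix a pair and put $\zeta=(\xi_c-\xi_{c'})/2$, which has variance $V=V_{p-1}/2$. At the start of the round, the covariance of the pair's error with $\zeta$ is $V(1,-1)^T$ at every node. Only measurements from $\mathcal N_i^r$ in this round affect $e_{p\ell,i}$. By separation, one of two cases applies.

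*Case 1: $j_1'\notin\mathcal N_i^r$.* Every relevant measurement of the pair annihilates $(1,-1)^T$. Updates therefore leave the covariance with $\zeta$ unchanged. So do fusions, because their matrices sum to $I$. Each prediction multiplies it by $\rho$.

*Case 2: $j_1\notin\mathcal N_i^r$.* No relevant measurement involves coordinate $c$. By (a) and (4), coordinates $c$ and $c'$ are processed separately in all steps leading to $e_{p\ell,i}$. Thus $e_{p\ell,i}[c]$ equals new noise plus $\rho^{\ell-1}$ times a combination of the initial errors in coordinate $c$, with coefficients summing to one.

In both cases,
$$E\{e_{p\ell,i}[c]\zeta\}=\rho^{\ell-1}V.\tag{11}$$
Take $\rho^\ell\zeta$ as the new $\xi_c$. Since $A_{p\ell}=\rho\Pi_p$, (b) holds with value $\rho^{2\ell}V=V_p$. For $c>m_p$ the new prediction error is $-\omega_{p\ell}[c]$ at every node, so (a) holds as well.

Finally, (11) with $p=h$ and the Cauchy–Schwarz inequality give $E\{e_{h\ell,i}[1]^2\}\ge\rho^{2\ell-2}V=\rho^{-2}V_h$. On the ring take $r=\lfloor N/2\rfloor-1$. **Q.E.D.**

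## Appendix B. Proof of Lemma 6

Put $k=s+\tau$. Apply Lemma 2 to $\bar P_{k,i}$, and then Lemma 4 to the walk that stays at $i$ from $s$ to $k-1$. By (1), $P_{s,i}^{-1}\ge\frac a2(P_{s,i}^{-1}+S_{s,i})$. We obtain vectors $u_s,\dots,u_k=x$ with
$$x^T\bar P_{k,i}^{-1}x\ge\frac{a^\tau}2\Big[u_s^TP_{s,i}^{-1}u_s+\sum_{t=s}^{k-1}u_t^TS_{t,i}u_t+\epsilon\Big],\qquad\epsilon=\sum_{t=s+1}^k|u_t-A_{t-1}u_{t-1}|^2.$$
For $t\in[s:k]$ we have $|u_t-\Phi_{t,s}u_s|^2\le\tau\rho^{2\tau}\epsilon$. Since $S_{t,i}\le I$,
$$u_s^TG_{s,i}u_s+|x-\Phi u_s|^2\le2\sum_{t=s}^{k-1}u_t^TS_{t,i}u_t+3\tau^2\rho^{2\tau}\epsilon.$$
As $6\tau^2\rho^{2\tau}a^{-\tau}\le\Gamma$, it follows that
$$\Gamma x^T\bar P_{k,i}^{-1}x\ge u_s^T(P_{s,i}^{-1}+G_{s,i})u_s+|x-\Phi u_s|^2.$$
By Lemma 2, the right side is at least $x^T(\Phi(P_{s,i}^{-1}+G_{s,i})^{-1}\Phi^T+I)^{-1}x$. **Q.E.D.**

## Appendix C. Proof of Lemma 7

Let $X_i$ be $B_i^{-1}$ with every eigenvalue above one replaced by one. Then $f_1(B_i)=-\log\det X_i$. Put
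$$Y_i=\frac a2\Big(J_i+\sum_{j\in\mathcal N_i}X_j\Big)\le I,\qquad W_i=X_i+(I-X_i)Y_i(I-X_i).$$
Then $X_i\le W_i\le X_i+(I-X_i)^2\le I$. From $X_iY_iX_i\le X_i$ and $|u+v|^2\le2|u|^2+2|v|^2$ we get
$$\tfrac12Y_i\le W_i\le3X_i+2Y_i\le4(B_i^+)^{-1}.$$
With $b=a/4$, it follows that
$$f_4(B_i^+)\le-\log\det W_i,\qquad W_i\ge bJ_i,\qquad W_i\ge bX_j\quad(j\in\mathcal N_i).\tag{12}$$

By strong connectivity we can renumber the nodes, keeping node 1, so that each $q\ge2$ lies in $\mathcal N_p$ for some $p<q$. Define
$$Z_0=X_1,\qquad Z_q=Z_{q-1}+b^{q-1}(W_q-X_q).$$
This sequence is nondecreasing. We claim that $Z_{q-1}\ge b^{q-1}X_q$, which implies $Z_q\ge b^{q-1}W_q$. The claim is clear for $q=1$. For $q\ge2$, induction and (12) give
$$Z_{q-1}\ge Z_p\ge b^{p-1}W_p\ge b^pX_q\ge b^{q-1}X_q.$$

For $F\ge0$, the ratio $\det(Z+F)/\det Z=\det(I+F^{1/2}Z^{-1}F^{1/2})$ is nonincreasing in $Z$. The claim therefore gives $\det Z_q/\det Z_{q-1}\le\det W_q/\det X_q$. Multiply over $q$ and use (12):
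$$\sum_if_1(B_i)-\sum_if_4(B_i^+)\ge\log\det Z_N-\log\det X_1.$$

We have $Z_N\ge b^NJ_i$ for every $i$. Averaging gives $Z_N\ge(b^N\delta/N)I\ge\gamma^{-N}\delta I$, since $N\le(3/2)^N$. Also $Z_N\ge X_1$. Hence $\lambda_q(Z_N)\ge\max\{\lambda_q(X_1),\gamma^{-N}\delta\}$ for every $q$, and
$$\log\det Z_N-\log\det X_1\ge f_{\gamma^N/\delta}(X_1^{-1})\ge f_{\gamma^N/\delta}(B_1).$$
**Q.E.D.**

## Appendix D. Proof of Lemma 8

Note that $\|\Phi\|^2+2\le\Gamma$ and $G_{s,i}\le\Gamma I$. By (7), $\Delta\ge0$. The bound $J_i\le I$ is immediate. Put $\eta=\min\{1,\lambda_n(\Phi^T\Phi+\Sigma^{-1})\}$.

**Step 1: $\eta\ge e^{-\Delta}/2$.** We may assume $\eta<1$. Take a unit vector $v$ with $|\Phi v|^2+v^T\Sigma^{-1}v=\eta$. Let $X$ be $\Sigma^{-1}$ with every eigenvalue above one replaced by one. Put
$$F=I+(\eta^{-1/2}-1)vv^T,\qquad X'=FXF.$$
The matrix $X'$ has the same eigenvalues as $X+(\eta^{-1}-1)X^{1/2}vv^TX^{1/2}$. The second term has rank one and norm at most one. So $\lambda_1(X')\le2$, and all other eigenvalues are at most one. Since $\det X'=\det X/\eta$,
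$$f_1(X'^{-1})\le-\log\det X'+\log2=f_1(\Sigma)+\log(2\eta).$$
Moreover,
$$\Phi\Sigma\Phi^T\le(\Phi F)X'^{-1}(\Phi F)^T,\qquad\|\Phi F\|^2\le\|\Phi\|^2+\eta^{-1}|\Phi v|^2\le\Gamma-1.$$
By (7), $f_\Gamma(\Phi\Sigma\Phi^T+I)\le f_1(\Sigma)+\log(2\eta)$, as required.

**Step 2.** Let $|x|=1$ and $\epsilon=\sum_ix^TJ_ix$. By Lemma 2 there are vectors $u_i$ with
$$|x-\Phi u_i|^2+u_i^T\Sigma^{-1}u_i+u_i^TG_{s,i}u_i\le\epsilon.$$
The first two terms give $\eta|u_i-u_1|^2\le4\epsilon$. By Assumption 3,
$$\alpha|u_1|^2\le\sum_iu_1^TG_{s,i}u_1\le N(2\epsilon+8\Gamma\epsilon/\eta)\le10N\Gamma\epsilon/\eta.$$
Therefore
$$1=|x|^2\le2\epsilon+2\Gamma|u_1|^2\le\frac{22N\Gamma^2\epsilon}{\alpha\eta}.$$
By Step 1, $\epsilon\ge\alpha e^{-\Delta}/(44N\Gamma^2)$. **Q.E.D.**
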